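# How Dense Can a Causal Graph Be for Invariant Learning without Domain Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant learning usually needs training data that are partitioned into environments. TIVA (Tan et al., 2023) builds the partition from features that are independent of the label, and its working condition is illustrated on causal graphs with a handful of nodes. We ask how often the method succeeds on a large causal graph. We answer this for the Erdős–Rényi DAG on $n$ nodes, at every edge density. Let $a$ be the expected number of direct causes of the label, and let $a\to\infty$. For $a$ below $\log n$, TIVA returns the causal predictor with high probability. Between $\log n$ and $2\log n$, the working condition still holds for every effect of the label, yet TIVA returns exactly the predictor of empirical risk minimization. Above $2\log n$, no feature is independent of the label. We find the limit law in each critical window. Beyond the last threshold, we also determine how many variables must be conditioned on before any feature becomes independent of the label.

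## 1. Introduction

A predictor trained by empirical risk minimization (ERM) uses the effects of the label as readily as its causes, so it can fail when the mechanisms of those effects change. Invariant learning compares environments in order to keep only the direct causes (Peters et al., 2016; Arjovsky et al., 2019). When environments are not recorded, ZIN (Lin et al., 2022) infers them from auxiliary variables chosen by an expert. TIVA (Tan et al., 2023) dispenses with the expert by using the features $\boldsymbol X_\perp$ that are independent of the label $Y$. Its working condition is that each spurious feature, once conditioned on, makes $\boldsymbol X_\perp$ informative about $Y$.

*Does a large causal system supply the independent variables that TIVA needs?* Tan et al. point to applications with thousands of features, where such variables seem plentiful. However, edges act in two ways. They connect the independent variables to the spurious features, and they also destroy independence from the label. We determine the balance in the random graph model commonly used to benchmark causal discovery.

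Our contributions are the following, where $a$ is the expected number of parents of the label.

- We give one asymptotic formula, valid at all edge densities, for the probability that TIVA recovers the causal predictor. Recovery ends at $a=\log n-2\log\log n+O(1)$.
- We show that TIVA becomes ERM at $a=\log n+\log\log\log n+O(1)$, although its working condition lasts until $a=2\log n-\log\log n+O(1)$. Both windows have explicit limit laws.
- We find the first-order asymptotics of the smallest conditioning set that separates the label from some feature. Conditioning on $o(\log n)$ variables does not move the threshold $2\log n$.

Section 2 discusses earlier work. Section 3 reduces TIVA to graph properties and states the theorems. Section 4 gives the phase diagram, and Section 5 concludes. The Appendix contains the longer proofs.

## 2. Related Work

**Invariance without environments.** EIIL (Creager et al., 2021), ZIN and TIVA all infer a partition from the data. The guarantees of the last two are conditional on properties of the distribution, and do not say how often those properties hold. For given intervention variables, Pfister et al. (2021) characterize the best invariant predictor through the *stable blanket*. Lemma 1(a,b) adapts their characterization to $\boldsymbol X_\perp$.

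**Independence in random causal graphs.** Textor et al. (2015) study what marginal independences reveal about a fixed DAG. Bleile et al. (2026) use them in score-based learning and examine Erdős–Rényi DAGs of bounded expected degree. Reisach et al. (2026) order the nodes of random DAGs by their numbers of relatives. Katz et al. (2019) study Markov equivalence classes of random DAGs. Feigenbaum et al. (2023) bound the probability that a conditioning set d-separates a given pair. Our Theorem 4 is a two-sided result that ranges over all conditioning sets and all features at once.

**Reachability in random DAGs.** The graph model is due to Barak and Erdős (1984). Simon et al. (1993) describe the descendants of a node by a birth chain. Pittel and Tungol (2001), the closest mathematical work, establish a phase transition for the number of descendants at edge probability about $\log n/n$. We use this chain and its classical exponential limit. Our events involve up to three successive closures: the ancestors of the label, their descendants, and the descendants of everything else. Recovery is also not monotone in the edge density. We know of no earlier threshold or limit law for these events.

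## 3. Method

### 3.1. Preliminaries

Let $\mathcal G$ be a DAG on $[n]=\{1,\dots,n\}$. Node $k$ carries the label $Y$, and every other node $j$ carries a feature $X_j$. The variables take finitely many values, and their distribution is Markov and faithful to $\mathcal G$. A node counts as its own ancestor and descendant. A *root* is a node without parents. Define

$$A=\{\text{ancestors of }k\},\qquad R=\{\text{descendants of nodes of }A\},\qquad Z=[n]\setminus R .$$

By faithfulness, $\boldsymbol X_u\perp Y$ if and only if $u\subseteq Z$. Thus $\boldsymbol X_\perp=\boldsymbol X_Z$.

We work in the feature selection setting in which Tan et al. state their guarantee. With logarithmic loss and unrestricted classifiers, their Eqn. (5) assigns to a feature mask $S$ the value

$$\mathcal L(S)=H(Y\mid \boldsymbol X_S)+\lambda\max_{v} I\big(Y;v(\boldsymbol X_Z)\mid \boldsymbol X_S\big).\tag{1}$$

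Here $v$ ranges over assignments to $K\ge2$ environments. The penalty vanishes if and only if $Y\perp \boldsymbol X_Z\mid \boldsymbol X_S$.

**Remark 1.** If $S$ could contain $Z$, the mask of all features would have zero penalty and least risk, so (1) would always reduce to ERM. We therefore require $S\subseteq R\setminus\{k\}$, just as ZIN keeps its auxiliary variables out of the predictor.

The *TIVA predictor* is $P(Y\mid\boldsymbol X_S)$ for a minimizer $S$ of (1), with $\lambda$ large enough that minimizers have zero penalty. We study three events.

- $\mathsf{Causal}$: the TIVA predictor is $P(Y\mid \boldsymbol X_{\mathrm{pa}(k)})$.
- $\mathsf{ERM}$: the TIVA predictor is $P(Y\mid\boldsymbol X)$.
- $\mathsf{Exposed}$: $Y\not\perp\boldsymbol X_Z\mid X_j$ for every descendant $j\ne k$ of the label.

The last event is the working condition of TIVA, imposed on the effects of the label. It cannot usefully be imposed on all non-parents, since no indirect cause satisfies it.

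### 3.2. Reading TIVA off the Causal Graph

Call a child of $k$ *hit* if it has a parent in $Z$. Call it *minimal* if no other child of $k$ is its ancestor.

**Lemma 1.** *The TIVA predictor is unique, and:*

*(a) $\mathsf{Causal}$ holds if and only if every minimal child is hit.*

*(b) $\mathsf{ERM}$ holds if and only if no child is hit.*

*(c) $\mathsf{Exposed}$ holds if and only if every child has an ancestor in $Z$.*

*Proof.* Let $F$ be the set of descendants of hit children, and let $S^*=R\setminus(F\cup\{k\})$. A mask that meets $F$ opens a path $k\to c\leftarrow z$ with $z\in Z$, so its penalty is positive.

The set $[n]\setminus F=S^*\cup Z\cup\{k\}$ is closed under taking parents. In the subgraph it induces, no node of $Z$ is a parent, child or co-parent of $k$. Hence $Y\perp\boldsymbol X_Z\mid\boldsymbol X_{S^*}$. So $S^*$ is the largest mask with zero penalty, and the TIVA predictor is $P(Y\mid\boldsymbol X_{S^*})$.

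If every minimal child is hit, $S^*$ contains all parents of $k$ and no descendant, so $\mathsf{Causal}$ holds. Otherwise $S^*$ contains a child, and faithfulness excludes $\mathsf{Causal}$. If no child is hit, then $F=\emptyset$ and $\mathsf{ERM}$ holds. Otherwise $S^*$ omits a child, and faithfulness excludes $\mathsf{ERM}$.

For (c), suppose that $j$ has no ancestor in $Z$. The ancestors of $\{j,k\}$ and the set $Z$ are then disjoint and closed under taking parents, so $(Y,X_j)\perp\boldsymbol X_Z$. Suppose instead that $j$ descends from both $k$ and some $z\in Z$. Following two directed paths from $k$ and $z$ toward $j$ until they first meet gives a path that is open given $j$. Finally, every descendant $j\neq k$ descends from a child. □

**Remark 2.** The proof also shows that a simple screening rule returns the causal predictor exactly on $\mathsf{Exposed}$. The rule discards every feature whose single-feature penalty is positive and fits on the rest.

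### 3.3. Theoretical Analysis

From now on, each edge $i\to j$ with $i<j$ is present independently with probability $p=p_n\in(0,1)$. The label satisfies $k/n\to\alpha\in(0,1)$. Put

$$q=1-p,\qquad a=pk,\qquad b=p(n-k),\qquad \theta=pq^{-k}.$$

Up to an error $p$, the label has $a$ parents and $b$ children on average. When $a=O(\log n)$, we have $\theta\sim pe^{a}$. Let $W,W'$ be independent standard exponential variables, and define

$$h(s)=\frac{\log(1+s)}{s},\qquad B(s)=\mathbb E\,e^{-s/W}=2\sqrt s\,K_1(2\sqrt s),$$

where $K_1$ is the modified Bessel function of the second kind.

#### 3.3.1. When Is the Causal Predictor Recovered?

Let $Z_j=|Z\cap[j]|$ and $Q_j=q^{Z_j}$. A child $c$ avoids being hit with conditional probability $Q_c$. The key observation is that all these probabilities are controlled by one weighted count of the ancestors,

$$U=p\sum_{i\in A}q^{i-1}.$$

**Lemma 2.** *For $j\ge k$ we have $\mathbb E[Q_j\mid A]=q^j+U$. Moreover,*

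$$\mathbb E\Big[\max_{j\ge k}\,(Q_j-q^j-U)^2\,\Big|\,A\Big]\le4pU(1-U).$$

*Proof.* The event $\{A=A_0\}$ depends only on potential edges into $A_0$. Given $A$, the edges into all other nodes therefore remain independent with probability $p$. Reveal them in the order of their heads.

A node $j+1\notin A$ joins $Z$ when it has no parent in $R$. This has probability $q^{j-Z_j}$ and lowers $Q$ by $pQ_j$. So the step has conditional mean $-pq^j$ and conditional variance $p^2q^j(Q_j-q^j)$. At a node of $A$, the process $Q$ does not move.

Let $U_j=p\sum_{i\in A,\,i\le j}q^{i-1}$. It follows that $Q_j-q^j-U_j$ is a martingale started at zero. Its total variance is $\sum_{j+1\notin A}p^2q^jU_j\le pU(1-U)$. Doob's inequality finishes the proof. □

**Theorem 1 (Recovery).** *For every sequence $p_n$,*

$$\mathbb P(\mathsf{Causal})=\frac{\exp\left(e^{-a-b}-e^{-a}\right)}{1+\frac12\,\theta\,\min(b,\log n)}+o(1).$$

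The numerator accounts for sparse graphs, where a child may have no co-parent. The denominator accounts for dense graphs, where all its co-parents may depend on the label.

**Theorem 2 (Collapse to ERM).** *If $np\to\infty$, then $\mathbb P(\mathsf{ERM})=B\big(b\,h(\theta)\big)+o(1)$.*

Tuning $\lambda$ or $K$ cannot prevent this collapse. On the event $\mathsf{ERM}$, the mask $S^*$ has both zero penalty and the least possible risk.

#### 3.3.2. When Does the Working Condition Hold?

**Theorem 3 (Existence and Exposure).** *Let $np\to\infty$ and $\mu=h(\theta)/p$. Then*

$$\mathbb P(Z=\emptyset)=B(\mu)+o(1),\qquad 
\mathbb P(\mathsf{Exposed})=1-\mathbb E\exp\Big(\frac{\mu}{W+W'}-\frac{\mu}{W}\Big)+o(1).$$

Informally, the graph has about $1/p$ roots, and a fraction $h(\theta W)$ of them are not ancestors of the label. The penalty needs each minimal child to have a *parent* in $Z$, which requires this fraction to be near one. The working condition needs only an *ancestor* in $Z$, for which any growing number of such roots is enough.

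#### 3.3.3. Would Conditional Independence Tests Help?

Tan et al. suggest that conditional independences could supply further information, while noting that they are hard to test (Shah and Peters, 2020). A natural compromise is to allow small conditioning sets. Define

$$\ell^*=\min\{|C|:\ Y\perp X_j\mid\boldsymbol X_C\text{ for some feature }j\notin C\},$$

and let $J(r,\beta)=r-\beta+\beta\log(\beta/r)$.

**Theorem 4 (Order of the First Independence).** *Suppose that $a/\log n\to x\in(0,\infty)$. Then $\ell^*/\log n\to\beta(x)$ in probability. Here $\beta(x)=0$ for $x\le2$, and for $x>2$ it is the unique $\beta\in(0,x-1)$ with $J(x-1,\beta)=1$.*

For example, $\beta(3)\approx0.373$ and $\beta(4)\approx0.914$. For any $x>2$, with high probability the label depends on every feature given every set of $o(\log n)$ other features.

## 4. The Phase Diagram

Substituting into the theorems gives Tables 1 and 2. The sizes of $Z$ are derived at the end of Appendix A.2.

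| | $0<x<1$ | $1<x<2$ | $x>2$ |
|---|---|---|---|
| Label-independent features | $\Theta(n)$ | $n^{2-x+o(1)}$ | none |
| Working condition | holds | holds | fails |
| TIVA predictor | causal | ERM | ERM |

*Table 1.* Behavior with probability tending to one when $a/\log n\to x$.

| Value of $a$, for fixed $y$ | Limit |
|---|---|
| $\log n-2\log\log n+y$ | $\mathbb P(\mathsf{Causal})\to\big(1+\frac{\min(\alpha,1-\alpha)}{2\alpha^2}e^{y}\big)^{-1}$ |
| $\log n+\log\log\log n+y$ | $\mathbb P(\mathsf{ERM})\to B\big((1-\alpha)e^{-y}\big)$ |
| $2\log n-\log\log n+y$ | Theorem 3 with $\mu=\alpha^2e^{-y}/4$ |

*Table 2.* The critical windows.

The middle phase does not contradict the guarantee of Tan et al. That guarantee also assumes that adding features never removes a penalty (their Assumption 2). Our results show that this assumption fails with probability tending to one throughout the phase: each child alone has a positive penalty, while $S^*$ contains every child and has none.

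## 5. Conclusion and Discussion

On a random causal graph, the reach of label-independent variables is set by the number of direct causes relative to $\log n$. The invariance penalty works up to $\log n$ causes, and screening with the same variables works up to $2\log n$. Beyond that, the label has no conditional independence of small order.

These are asymptotic statements about the population objective, with exact independence and no hidden variables. We have not run simulations, and convergence in the critical windows may be slow. A constraint $I(u(\boldsymbol X);Y)\le\epsilon$ would admit weakly dependent features and could have different thresholds. Determining them requires a model for the strengths of the mechanisms, and remains open.

## A. Proofs

It suffices to prove each theorem along a further subsequence of any subsequence. We may therefore assume that $a$, $\theta$, $\mu$, $b\,h(\theta)$ and $\theta\min(b,\log n)$ converge in $[0,\infty]$. We write "whp" for "with probability tending to one".

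For Theorems 1–3 it also suffices to treat $a\le3\log n$. The event $Z=\emptyset$ says that every root is an ancestor of $k$, and adding edges preserves it. By Theorem 3 at $a=3\log n$, it holds whp for all larger $a$. The label then has a child whp, so $\mathsf{ERM}$ holds and the other two events fail. The formulas agree with this, because $\theta\ge n^2$ and $b,1/p\le n$. **In A.1–A.3 we assume $a\le3\log n$.**

### A.1. Ancestors and Children of the Label

The following stopping argument is standard.

**Lemma 3.** *Let $\xi_i\in[0,\kappa]$ be adapted, with sum $T$ and compensator $\hat T=\sum_i\mathbb E[\xi_i\mid\mathcal F_{i-1}]$. If $\hat T=O_P(s)$ for a deterministic $s=s_n$, then $T=O_P(s)$ and $T-\hat T=O_P(\sqrt{\kappa s})$.*

*Proof.* Stop just before the compensator exceeds $Cs$. The stopped sum has mean at most $Cs$, and its martingale part has variance at most $\kappa Cs$. For large $C$, stopping is unlikely. □

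Let $M_t$ be the number of ancestors of $k$ among $k,k-1,\dots,k-t+1$. This chain starts at $M_1=1$. It stays put with probability $q^{M_t}$ and otherwise increases by one. Continue it for all $t$, and set

$$W_t=q^t\,(q^{-M_t}-1)/p .$$

**Lemma 4.** *The process $W_t$ is a martingale with mean one, and $\mathbb E\sup_{s\ge t}(W_s-W_t)^2\le4q^t$. In particular, $\sup_sW_s=O_P(1)$. If $p\to0$ and $pt\to\infty$, then $W_t\Rightarrow W$ and $\sup_{s\ge t}|W_s/W_t-1|=o_P(1)$.*

*Proof.* Direct computation gives $W_1=1$, $\mathbb E[W_{t+1}\mid M_t]=W_t$ and $\operatorname{Var}(W_{t+1}\mid M_t)=pq^tW_t$. Doob's inequality yields the bound.

As $p\to0$, the holding time at level $m$, multiplied by $p$, converges to an exponential variable of rate $m$. For fixed $s$, the variable $M_{\lceil s/p\rceil}$ thus converges to a Yule process at time $s$, which is geometric with mean $e^s$. So $W_{\lceil s/p\rceil}$ converges to $e^{-s}$ times this geometric variable. Let $s\to\infty$ and use the bound to get $W_t\Rightarrow W$. The last claim follows since $W>0$ almost surely. □

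For $i<k$, the definition of $W_t$ gives

$$\mathbb P\big(i\notin A\mid M_1,\dots,M_{k-i}\big)=\frac1{1+\theta W_{k-i}q^i},\qquad \mathbb P(i\in A)\le\theta q^i.\tag{2}$$

**Lemma 5.** *(i) We always have $\mathbb EU\le2\theta$.*

*(ii) If $a\to\infty$ and $\theta\to0$, then $U=(1+o_P(1))\,\theta W_k/2$.*

*(iii) If $\lim\theta>0$, then $1-U=(1+o_P(1))\,h(\theta W_k)+o_P(p)$. If in addition $\mu$ is bounded, then $\max_{j\notin A}q^{j-1}=o_P(1)$.*

*Proof.* (i) By (2), $\mathbb EU\le p+\theta\sum_{i\ge1}pq^{2i-1}\le2\theta$.

(ii) Node $k$ contributes at most $p=o(\theta)$. By (2), the remaining sum has compensator

$$(1+o_P(1))\,\theta\sum_{i<k}pq^{2i-1}W_{k-i}.$$

The weights $pq^{2i-1}$ sum to $1/2+o(1)$, and those with $i>k/2$ sum to $o(1)$. By Lemma 4, the compensator is $(1+o_P(1))\theta W_k/2$. By Lemma 3, the fluctuation is $O_P(\sqrt{p\theta})=o_P(\theta)$.

(iii) Here $a\ge(1-o(1))\log n$. Write $1-U=q^k+T$, where $T=\sum_{i<k}pq^{i-1}\mathbf 1\{i\notin A\}$. Put $t_0=\lceil p^{-1}\log\log n\rceil$. Since $h(\theta)\ge1/(1+\theta)$,

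$$q^{k-t_0}=O(p\log n/\theta)=o(h(\theta)).\tag{3}$$

So $q^k$ and the indices $i>k-t_0$ are negligible. For the other indices, $W_{k-i}=(1+o_P(1))W_k$ uniformly. The compensator is then a Riemann sum on the grid $z=q^i$:

$$\hat T=(1+o_P(1))\int_0^1\frac{dz}{1+\theta W_kz}=(1+o_P(1))\,h(\theta W_k).$$

We used that $h(\theta W_k)/h(\theta)$ lies between $1$ and $1/W_k$. If $\mu\to\infty$, Lemma 3 gives $T-\hat T=O_P(\sqrt{p\,h(\theta)})=o_P(h(\theta))$.

If $\mu$ is bounded, then $\log\theta\ge(1-o(1))\log n$. The indices $i\le t_0$ have compensator $O_P(\log\log n/\theta)=o_P(p)$, so they contribute $o_P(p)$ to $T$. The remaining terms are each at most $pq^{t_0}=o(p)$, so their fluctuation is $o_P(p)$. These two bounds also give the claim about the maximum. □

Let $\mathrm{Ch}$ be the set of children of $k$, and let $\mathrm{Ch}_0$ be the set of minimal children.

**Lemma 6.** *If $a$ is bounded, then $\mathrm{Ch}_0=\mathrm{Ch}$ whp. If $a\to\infty$, then $|\mathrm{Ch}_0|=(1+o_P(1))\min(b,\log n)$.*

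*Proof.* The number $M^{\downarrow}_t$ of descendants of $k$ among $k,\dots,k+t-1$ is a copy of the chain $M_t$. Let $W^{\downarrow}_t$ be its martingale. Node $k+t$ is a minimal child exactly when $k$ is its only parent among these descendants. This has conditional probability

$$pq^{M^{\downarrow}_t-1}=\frac{p/q}{1+pW^{\downarrow}_tq^{-t}}.\tag{4}$$

The expected number of non-minimal children is therefore at most $bpq^{-n}$, which tends to zero for bounded $a$.

If $a\to\infty$, then $p=n^{-1+o(1)}$. Fix $\epsilon>0$. By Lemma 4, the terms (4) equal $(1+o_P(1))p$ uniformly over $pt\le(1-\epsilon)\log n$. The terms with $pt\ge(1+\epsilon)\log n$ sum to $O_P(n^{-1-\epsilon}/p)=o_P(1)$. Every term is at most $p$. Since $\epsilon$ is arbitrary, their sum over $t\le n-k$ is $(1+o_P(1))\min(b,\log n)$. Now apply Lemma 3. □

### A.2. Proofs of Theorems 1 and 2

Let $\mathcal H$ record $A$, $R$, and the status of all potential edges into $A$ or out of $R$. The event $\{A=A_0,R=R_0\}$ depends only on potential edges into $A_0$ or out of $R_0$. Given $\mathcal H$, the edges from $Z$ to the children are therefore independent with probability $p$. The sets $\mathrm{Ch}$ and $\mathrm{Ch}_0$ are determined by $\mathcal H$. Lemma 1 gives

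$$\mathbb P(\mathsf{Causal}\mid\mathcal H)=\prod_{c\in\mathrm{Ch}_0}(1-Q_c),\qquad \mathbb P(\mathsf{ERM}\mid\mathcal H)=\prod_{c\in\mathrm{Ch}}Q_c .$$

The estimates of $Q_c$ below follow from Lemmas 2 and 5, and are uniform over $c\ge k$.

**Case 1: $a$ is bounded.** Only Theorem 1 applies. We have $\theta\to0$, $Q_c=q^c+o_P(1)$ and $|\mathrm{Ch}|=O_P(1)$. By Lemma 6,

$$\mathbb P(\mathsf{Causal})=\prod_{j>k}(1-pq^j)+o(1)=\exp(e^{-a-b}-e^{-a})+o(1).$$

The denominator in Theorem 1 tends to one. In the remaining cases $a\to\infty$, so the numerator tends to one and $|\mathrm{Ch}|=(1+o_P(1))b\to\infty$.

**Case 2: $a\to\infty$ and $\theta\to0$.** Here $Q_c=q^c+(1+o_P(1))\theta W_k/2=o_P(1)$. Also $\mathbb E\sum_{c\in\mathrm{Ch}}q^c\le q^k\to0$. With $m=\min(b,\log n)$, Lemma 6 gives

$$\mathbb P(\mathsf{Causal})=\mathbb E\,e^{-\theta mW/2}+o(1)=\frac1{1+\theta m/2}+o(1).$$

Both $\mathbb P(\mathsf{ERM})$ and $B(b\,h(\theta))$ tend to zero.

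**Case 3: $\theta$ has a positive finite limit.** Now $Q_c=1-h(\theta W_k)+o_P(1)$ is bounded away from zero and one in probability. Both products have a growing number of factors, so they tend to zero. So do both formulas.

**Case 4: $\theta\to\infty$.** Since $h(\theta w)\sim h(\theta)/w$,

$$1-Q_c=(1+o_P(1))\,h(\theta)/W_k+O_P(\sqrt p)=o_P(1).$$

Thus $\mathbb P(\mathsf{Causal})\to0$, as claimed. Since $b\sqrt p\to0$, we also get $\mathbb P(\mathsf{ERM})=\mathbb E\,e^{-b\,h(\theta)/W}+o(1)$. □

The sizes in Table 1 follow from $q^{|Z|}=Q_n$. For $0<x<1$, Case 2 gives $|Z|/n\to\min\{1,\alpha(1-x)/x\}$ in probability. For $1<x<2$, Lemmas 2 and 5 give $1-Q_n=(1+o_P(1))h(\theta W_k)$, and hence $|Z|=n^{2-x+o_P(1)}$.

### A.3. Proof of Theorem 3

**Step 1: reduction to a single node.** Let $D$ be the set of descendants of $Z$, and let $D_j=|D\cap[j]|$. Equivalently, $D$ consists of the descendants of the roots outside $A$. Note that $k\notin D$. Let $\tau$ be the first child of $k$ outside $D$, with $\tau=\infty$ if there is none. Then $\mathsf{Exposed}=\{\tau>n\}$.

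For $j\ge k$, put $\Pi_j=\mathbf 1\{\tau>j\}(1-q^{D_j})$. Condition on the graph on $[j]$, and suppose that $\tau>j$ and $D_j=d$. Node $j+1$ has a parent in $D$ with probability $1-q^d$. It has no parent in $D\cup\{k\}$ with probability $q^{d+1}$, in which case it joins $D$ only if it is a root. In the remaining case, $\tau=j+1$. So the conditional mean of $\Pi_{j+1}$ is

$$(1-q^d)(1-q^{d+1})+q^{d+1}(1-q^d)+q^j\cdot pq^d=\Pi_j+pq^{j+d}.$$

Hence $0\le\mathbb E\Pi_n-\mathbb E\Pi_k\le q^k$.

Next, $e_j=\mathbb E[\mathbf 1\{\tau>j\}q^{D_j}]$ is nonincreasing, and $\mathbb P(\tau=j+1)=pe_j$. Summing over $j$ gives $be_n\le1$. Since $\mathbb P(\tau>n)=\mathbb E\Pi_n+e_n$,

$$\big|\mathbb P(\mathsf{Exposed})-(1-\mathbb Eq^{D_k})\big|\le q^k+1/b=o(1).\tag{5}$$

If $\theta\to0$, then both $\mathbb Eq^{D_k}$ and $\mathbb P(Z=\emptyset)$ are at most $\mathbb EQ_k\le q^k+2\theta\to0$. Since $\mu\to\infty$, this proves the theorem in that case. Assume from now on that $\lim\theta>0$.

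Let $\tilde A$ be the set of ancestors of $\{k,k+1\}$. Let $N$ and $\tilde N$ count the roots outside $A$ and outside $\tilde A$, respectively. Then $Z=\emptyset$ if and only if $N=0$. Also, $N>\tilde N$ if and only if $k+1\in D$, which has probability $1-\mathbb Eq^{D_k}+q^k$. By (5),

$$\mathbb P(\mathsf{Exposed})=\mathbb P(N>\tilde N)+o(1).$$

**Step 2: the two root counts.** The set $\tilde A$ is generated by the same birth chain as $A$, started from two nodes. Its martingale has mean $1+q$. Let $\tilde W$ be the value of this martingale after node $1$.

Over $s/p$ steps with $s$ fixed, the ancestor sets of $k$ and $k+1$ are disjoint whp, and their sizes converge to independent Yule processes. The proof of Lemma 4 thus gives $(W_k,\tilde W)\Rightarrow(W,W+W')$. The proof of Lemma 5(iii) applies unchanged to $\tilde A$.

Given $A$ and the edges into it, each node $j\notin A$ is a root independently with probability $q^{j-1}$. These probabilities sum to $(1-U-q^n)/p$. By Lemma 5(iii) and (3),

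$$\mathbb E[N\mid A]=(1+o_P(1))\frac{h(\theta W_k)}p+o_P(1).$$

The same holds for $\tilde N$, with $\tilde A$ and $\tilde W$ in place of $A$ and $W_k$.

If $\mu\to\infty$, Chebyshev's inequality shows that each count is asymptotic to its conditional mean. So $N\to\infty$ in probability. The ratio $\tilde N/N$ converges in law to $h(\theta_0(W+W'))/h(\theta_0W)$ if $\theta\to\theta_0<\infty$, and to $W/(W+W')$ otherwise. Both limits are below one almost surely, which proves this case.

**Step 3: the critical window.** Suppose that $\mu$ has a finite limit, also written $\mu$. Then $\theta\ge n^{1-o(1)}$. Pass to a subsequence along which

$$(N,\tilde N,W_k,\tilde W)\Rightarrow(N_\infty,\tilde N_\infty,W,W+W').$$

By Lemma 5(iii), the largest root probability tends to zero, so the Poisson approximation applies to both counts.

First condition on $A$, the edges into $A$, and the edges into nodes above $k-t_0$. This determines $W_k$, and it determines $\tilde W$ up to $o_P(1)$. By (3), whp there is no root above $k-t_0$. The other root indicators outside $A$ are unaffected by the conditioning. Hence $N_\infty$ is Poisson with mean $\mu/W$ given $(W,W')$.

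Now condition instead on $\tilde A$ and the edges into it. This determines $W_k$, $\tilde W$ and $N-\tilde N$. Hence, given $(W,W')$, the count $\tilde N_\infty$ is Poisson with mean $\mu/(W+W')$ and is independent of $N_\infty-\tilde N_\infty$.

Dividing the conditional generating functions shows that $N_\infty-\tilde N_\infty$ is conditionally Poisson with mean $\mu/W-\mu/(W+W')$. Both formulas follow. □

### A.4. Proof of Theorem 4

For $x<2$, Theorem 3 gives $\ell^*=0$ whp. Let $x\ge2$ and $L=\log n$, so that $p=\Theta(L/n)$. Note that $J(r,\cdot)$ decreases from $r$ to $0$ on $(0,r)$.

**Step 1: upper bound.** Fix $\beta\in(\beta(x),x-1)$. Choose $\epsilon\in(0,1/2)$ so that $r=x-1+2\epsilon$ satisfies $J(r,\beta)<1$. There are $\Theta(n)$ nodes $j$ with $(r-\epsilon)L\le pj\le rL$, and they all precede $k$. By (2), each lies in $A$ with probability at most $n^{-\epsilon+o(1)}$. So whp $\Theta(n)$ of them lie outside $A$.

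Given $A$, their in-degrees are independent binomial variables with means at most $rL$. By Stirling's formula, each is at most $\beta L$ with probability at least $n^{-J(r,\beta)-o(1)}$. Hence whp some $j<k$ outside $A$ has at most $\beta L$ parents. Node $k$ is neither a descendant nor a parent of $j$, so $Y\perp X_j\mid\boldsymbol X_{\mathrm{pa}(j)}$. Thus $\ell^*\le\beta L$ whp.

**Step 2: endpoints for the lower bound.** Let $x>2$ and $0<\beta<\beta(x)$. Choose $\epsilon>0$ so that $r=x-1-2\epsilon$ satisfies $r>\beta$ and $J(r,\beta)>1$. Put $\ell=\lceil\beta L\rceil$. We will join $k$ to every nonadjacent node by $\ell-O(1)$ internally disjoint paths without colliders.

Reveal the edges at $k$, and list its parents as $y_1>y_2>\cdots$. The gaps are geometric with mean $1/p$. By Kolmogorov's inequality, whp

$$py_m\ge(x-\epsilon)L-m\qquad\text{for all }m\le\ell .$$

Assume this, and fix a node $j$ that is not adjacent to $k$. Define

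$$I_m=\{i:\ pi\le rL-m\}\setminus\{j,y_1,\dots,y_\ell\}.$$

The number of neighbors of $j$ in $I_m$, counting both parents and children, is binomial with mean $rL-m-o(1)$. Put $z=\beta/r$. By Chernoff's bound, this number is at most $\ell-m$ with probability at most

$$z^{-(\ell-m)}e^{-(1-z)(rL-m-o(1))}=O\big(n^{-J(r,\beta)}\big)\,(ze^{1-z})^m=O\big(n^{-J(r,\beta)}\big).$$

A union bound over $m$ shows that, with probability $1-o(1/n)$, each $I_m$ contains at least $\ell-m+1$ neighbors of $j$. We can then choose distinct neighbors $i_m\in I_m$ in the order $m=\ell,\dots,1$. They satisfy $y_m-i_m\ge(1+\epsilon)L/p$.

**Step 3: disjoint paths.** So far we have examined only pairs that contain $j$ or $k$. For $m=1,\dots,\ell$ in turn, we look for a directed path from $i_m$ to $y_m$. Call a node *available* if it is not $j$, $k$, one of the $2\ell$ endpoints, or a node collected in an earlier attempt. Each attempt collects at most $2s$ nodes, where $s=\lceil p^{-1/2}L\rceil=n^{1/2+o(1)}$.

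Split the available nodes between $i_m$ and $y_m$ into a lower and an upper half. For large $n$, each half has at least $s+(1/2+\epsilon/4)L/p$ nodes. Starting from $\{i_m\}$, scan the lower half upward. Collect every node that has a parent in the current collection, and stop at $s$ nodes.

While the collection has size $g$, the number of rejected nodes is stochastically at most $E_g/(gp)$, where the $E_g$ are independent standard exponentials. By Rényi's representation, $\sum_{g<s}E_g/g$ is distributed as the maximum of $s-1$ standard exponentials. The scan therefore falls short of $s$ nodes with probability at most $s\,n^{-1/2-\epsilon/4}$.

Collect $s$ ancestors of $y_m$ in the same way by scanning the upper half downward. An edge joins the two collections except with probability $q^{s^2}\le e^{-L^2}$. Every pair examined contains a node collected in this attempt, so later attempts examine only new pairs.

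For large $n$, each attempt thus fails with conditional probability at most $n^{-\epsilon/5}$. Fix an integer $f>5/\epsilon$. The probability of $f$ or more failures is at most $\ell^fn^{-f\epsilon/5}=o(1/n)$.

Each success gives a path $j\to i_m\to\cdots\to y_m\to k$ or $j\leftarrow i_m\to\cdots\to y_m\to k$. These paths have no colliders and have disjoint interiors, so a d-separating set must contain a node of each. Nodes adjacent to $k$ cannot be d-separated from it at all. A union bound over $j$, together with faithfulness, gives $\ell^*\ge\ell-f$ whp. Letting $\beta$ approach $\beta(x)$ in both bounds completes the proof. □
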